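# The Price of Uncertain Noise in Adaptive Diagnosis

Claude

*Autonomous unpublished manuscript*

**A One-Test Formula, Settling Rates, and Total Functions**

## Abstract

A diagnostic policy is designed for $N$ binary readings with independent errors of known rate. How many readings does the same task need when the noise is only known to belong to some class of processes? We determine the worst-case answer, up to constant factors, for every class that is closed under conditioning on past readings and keeps each error probability below a fixed constant smaller than one half. The hidden state is fixed, executed tests can be repeated, and different tests have independent noise.

The answer is $\Theta(N\,T(N^{-1/2}))$. Here $T(\beta)$ is one plus the least expected number of readings of a single test needed to imitate one nominal reading within bias $\beta$. The upper bound respects irreversible access rules. The lower bound applies to all policies and uses the same problem for every class. In particular, a class has constant overhead exactly when one nominal reading can be imitated perfectly at bounded expected cost.

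We evaluate the formula. Independent errors whose rate settles exponentially to its nominal value cost a factor $\sqrt{\log N}$. Independent drift within a small tolerance $\eta$ costs $1+\log N/\log(1/\eta)$, and so does a single change of rate per test. History-dependent discrepancy $\eta$ costs $\log(2+N\eta^2)$. One family of total Boolean functions attains the worst case for all of these settling, drift, and single-change classes.

**Status.** The proofs use textbook tools and two cited theorems, stated where needed. No claim rests on computation.

## 1 Reliable readings without reusable policies

Suppose a policy was designed for sensors that err independently, one time in ten. The installed sensors are about as accurate, but they warm up, drift, or remember earlier readings. Replacing each reading by a majority of $O(\log N)$ readings, and then adding artificial noise, restores the design assumptions. It also multiplies the cost by $\log N$. We ask how much of this factor is necessary.

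The question comes from *Causal Self-Diagnosis with Noisy Tests* [6]. Its Section 12 notes that a bound on conditional error probabilities suffices for majority amplification. It also transfers an unchanged $N$-reading policy across a model discrepancy $\eta$ with loss at most $N\eta$. Its Section 14 shows how residual motion and heat produce discrepancies, and that calibration at scale $1/N$ is very expensive. It does not determine what a redesigned policy could achieve.

Redesign has many options. A policy can audit a random sample of tests, pool evidence about their noise, or compensate on one test for a bias found on another. We prove that, in the worst case, these options save at most a constant factor over correcting each reading separately. An optimization over all diagnostic problems and adaptive policies therefore reduces to a stopping problem for one test (Theorem 3.3).

Solving that stopping problem gives the following overheads. Here $\varepsilon$ is the nominal error rate, $\varepsilon_j$ is the actual rate at the $j$th reading of a test, and $\eta$ is a small tolerance.

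| Knowledge about each test | Worst-case overhead |
|---|---|
| Independent errors, fixed unknown rate | $\Theta(1)$ |
| Independent, $\lvert\varepsilon_j-\varepsilon\rvert\le\eta e^{-j}$, with $\eta$ fixed | $\Theta(\sqrt{\log N})$ |
| Independent, $\lvert\varepsilon_j-\varepsilon\rvert\le\eta/j$, with $\eta$ fixed | $\Theta(\log N/\log\log N)$ |
| Independent, $\lvert\varepsilon_j-\varepsilon\rvert\le\eta$, even with only one change of rate | $\Theta(1+\log N/\log(1/\eta))$ |
| Conditional error probability within $\eta$ of $\varepsilon$ | $\Theta(\log(2+N\eta^2))$ |

Thus independent drift of size $N^{-0.01}$ can be absorbed at constant overhead. History-dependent discrepancy can always be so absorbed only when it is $O(N^{-1/2})$. Waiting for an exponential transient to die out takes order $\log N$ readings, quadratically more than necessary.

## 2 Related work and the scope of the new claims

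Feige, Raghavan, Peleg, and Upfal [10] distinguish a static adversary, which fixes one error rate, from a dynamic adversary, which chooses a rate at each node of a decision tree. Ben-David, Göös, Kothari, and Watson [3] allow a separate fixed rate for each variable. Dependence on exactly known noise motivated the models of Feige and Kilian [9] and Newman [16]. Goyal and Saks [11] find differences between noise models in tradeoffs between rounds and queries.

For known independent noise, Gu, Li, and Xu [12] prove the general lower bound $\Omega(I\log I)$, where $I$ is total influence. That bound concerns the cost of noise itself. Ours concerns the additional cost of uncertainty about the noise. For approximating polynomials, robustness in the sense of Buhrman et al. [5] costs only a constant factor, by Sherstov [17]. Section 7 shows that adaptive policies behave differently, even for total functions.

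The principle that decision problems detect failures of simulation is Blackwell's [4]. Aaronson [1] turns sampling problems into search problems. Exact simulation from an unknown coin is the Bernoulli factory problem [13, 15], and the first row of our table is a short application of that theory. Li and Liu [14] find sharp rates for reproducing a sequential experiment from another with known independent observations.

Several proof devices are borrowed. Martingale arguments across independent query instances appear in Drucker [8]. Hiding a graph behind random names appears in Childs et al. [7]. Cheat sheets, which remove an input promise, are due to Aaronson, Ben-David, and Kothari [2].

We claim the one-test formula, the nonconstant rates in the table, and the total functions of Section 7. We know of no published version of these results.

## 3 A contract for uncertain readouts

A *diagnostic problem* has a finite state set $H$, a label $\ell$ on $H$, and finitely many tests $e$ with nominal bits $q_e:H\to\{0,1\}$. As in [6], a predicate $A(J,e)$ decides whether $e$ is available after the set $J$ has been executed. Repeating an executed test is always legal. A legal randomized policy has *budget* $Q$ if it takes at most $Q$ readings on every history.

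Fix $\varepsilon,\bar\varepsilon\in(0,1/2)$. Unless stated otherwise, constants depend only on these two numbers. Put
$$p_0=\varepsilon,\qquad p_1=1-\varepsilon,\qquad \beta_0=\tfrac12\min\{\varepsilon,\tfrac12-\varepsilon\}.$$
Under *nominal noise*, readings are independent, and a test with bit $b$ returns $1$ with probability $p_b$. Write $P_b$ for the law of its stream of readings. The *nominal cost* of a problem is the least budget achieving error at most $1/4$ in every state.

We use the following result of [10].

**Noisy OR.** For $0<\delta\le1/4$, the OR of $n$ bits can be computed with error at most $\delta$ from $O(n\log(1/\delta))$ nominal readings.

**Definition 3.1.** A *noise class* $\mathcal N$ is a pair of nonempty sets $\mathcal N_0,\mathcal N_1$ of laws on $\{0,1\}^{\mathbb N}$ such that, for each $\nu\in\mathcal N_b$:

1. the first symbol differs from $b$ with probability at most $\bar\varepsilon$;
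2. given any prefix of positive probability, the law of the remaining stream belongs to $\mathcal N_b$.

Under $\mathcal N$, test $e$ has a stream with an unknown law in $\mathcal N_{q_e(h)}$. The streams are independent of each other and of the policy's coins. Each reading consumes one symbol.

The *cost under $\mathcal N$* is the least budget achieving error at most $1/3$ for every state and every assignment of laws. The *price* $\Pi(N)$ is the supremum of this cost over problems of nominal cost at most $N$.

**Definition 3.2.** A *converter* is a randomized procedure that reads one stream, stops almost surely, and outputs a bit $Y$. Its *cost* is the supremum of its expected number of readings over $\mathcal N_0\cup\mathcal N_1$. Its *bias* is
$$\max_b\ \sup_{\nu\in\mathcal N_b}|\mathbb P_\nu(Y=1)-p_b|.$$
Let $T(\beta)$ be one plus the infimum of the costs of converters with bias at most $\beta$.

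By Azuma's inequality, a majority of $n$ readings is wrong with probability at most $e^{-cn}$. Flipping the majority with probability $\varepsilon$ gives
$$T(\beta)\le C\log(2/\beta)\qquad(0<\beta\le1).\tag{1}$$

**Theorem 3.3 (One-test formula).** *There are positive constants $c,C,N_0$, depending only on $\varepsilon$ and $\bar\varepsilon$, such that for every noise class and every $N\ge N_0$,*
$$cN\,T(N^{-1/2})\le\Pi(N)\le CN\,T(N^{-1/2}).$$
*The lower bound is attained by a two-label problem that has unrestricted access and does not depend on the class.*

Sections 4 and 5 prove the two inequalities.

## 4 What a converter provides

The first lemma says that reducing bias by a factor $L$ costs an additive $\log L$, apart from a constant factor. Both directions of the theorem need it.

**Lemma 4.1 (Bias reduction).** *For $\beta>0$ and $L\ge2$,*
$$T(\beta/L)\le C\,(T(\beta)+\log L).$$

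*Proof.* For $\beta>\beta_0$ use (1). Otherwise take a converter of bias at most $\beta$ and cost at most $T(\beta)$. By closure under conditioning, it can be applied repeatedly to one stream, and both bounds hold conditionally on the past.

Fix an integer $r$ with $(\varepsilon/(1-\varepsilon))^r\le\varepsilon$, and let $k\ge r$. Take a majority of $O(k)$ raw readings to obtain a guess $\hat b$ that is wrong with probability at most $e^{-k}$.

Next use converted readings to drive a walk from zero. It moves up on disagreement with $\hat b$, moves down on agreement, and stops at $k$ or $-r$. With independent steps of upward probability $x$, it stops at $k$ with probability
$$R(x)=\frac{1-\varrho^r}{1-\varrho^{r+k}},\qquad \varrho=\frac{1-x}{x}.$$
Our choice of $r$ gives $R(\varepsilon)\le\varepsilon$ and $R(1-\varepsilon)\ge1-\varepsilon$. Hence the affine map $\psi$ with $\psi(R(\varepsilon))=\varepsilon$ and $\psi(R(1-\varepsilon))=1-\varepsilon$ maps $[0,1]$ into itself. Output $\hat b$, flipped with probability $\psi(1)$ after an upper exit and $\psi(0)$ after a lower exit. If the converted readings were exactly nominal, this output would be exactly nominal for either value of $\hat b$.

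If all conditional upward probabilities lie in $[x-\beta,x+\beta]$, monotone coupling puts the upper exit probability in $[R(x-\beta),R(x+\beta)]$. Within distance $\beta_0$ of $\varepsilon$, the ratio $\varrho$ stays in a compact subset of $(1,\infty)$, so $|R'|\le Ce^{-ck}$. Within distance $\beta_0$ of $1-\varepsilon$, we have $|R'|\le C$. The second case occurs only when $\hat b$ is wrong. The total bias is therefore at most $C\beta(e^{-ck}+e^{-k})$.

The walk has drift bounded away from zero. By optional stopping, its expected length is $O(1)$ when $\hat b$ is right and $O(k)$ otherwise. The total cost is $O(k+T(\beta))$. A suitable $k=O(\log L)$ finishes the proof. □

**Proposition 4.2 (Transfer).** *For every legal policy of budget $N$, there is a legal policy of budget $CN\,T(N^{-1/2})$ whose report law under $\mathcal N$ is within total variation $1/12$ of the original's nominal report law. This holds for every state and every assignment of laws.*

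*Proof.* Put $\beta=\sqrt{\varepsilon(1-\varepsilon)}/(24\sqrt N)$. Whenever the original policy requests a test, read it once and discard the answer. Then run a converter of bias at most $\beta$ and cost at most $T(\beta)$ on that test, and pass on its output. The discarded reading ensures that the executed set $J$ matches the simulated one, so every reading is legal.

Each simulated answer has conditional probability within $\beta$ of its nominal value. By the chain rule, the simulated transcript has relative entropy at most $N\beta^2/(\varepsilon(1-\varepsilon))$ from the nominal transcript. Pinsker's inequality bounds their total variation by $1/24$.

The expected number of readings is at most $N(1+T(\beta))$. Stopping at $24$ times this number changes the report with probability at most $1/24$. Finally, $T(\beta)=O(T(N^{-1/2}))$ by Lemma 4.1. □

Since $1/4+1/12=1/3$, this proves the upper bound in Theorem 3.3.

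## 5 Why joint processing cannot do better

### 5.1 Bias accumulates across independent cells

Fix reference probabilities $a_0,a_1\in[0,1]$ and a budget $Q$. A *cell* is a random object with a hidden bit $x$, a hidden sign $s\in\{-1,0,1\}$, and finitely many readable binary streams. For $\beta,\lambda>0$, call it *$(\beta,\lambda)$-hard* if every procedure that takes $\tau\le Q$ readings and outputs a bit $Y$ satisfies
$$\mathbb E[s(Y-a_x)]+\lambda\,\mathbb E\tau\ge\beta.\tag{2}$$
For $m$ cells, define the *score* of a *key* $y\in\{0,1\}^m$ by
$$\sigma(y)=\sum_{i=1}^m s_i(y_i-a_{x_i}).$$

**Lemma 5.1 (Accumulation).** *Take $m$ independent copies of a $(\beta,\lambda)$-hard cell, and suppose $\lambda Q\le\beta m/4$. For every randomized procedure taking at most $Q$ readings in total, there is an event $G$ with $\mathbb P(G^c)\le80/(\beta^2m)$ such that every key $y$ determined by its transcript and coins satisfies*
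$$\mathbb P\big(G\cap\{\sigma(y)\le\beta m/4\}\big)\le e^{-\beta^2m/32}.$$

*Proof.* Let $u$ be a history of one cell. Let $V(u)$ be the least conditional expectation of
$$s(Y-a_x)+\lambda\cdot(\text{number of further readings}),$$
over continuations with at most $Q$ readings altogether. Then $|V|\le1$ and $V(\varnothing)\ge\beta$. Comparison with stopping at once, and with taking any one further reading, gives
$$V(u)\le\mathbb E[s(y-a_x)\mid u]\quad(y=0,1),\qquad V(u)\le\lambda+\mathbb E[V(u')\mid u].\tag{3}$$

Given the coins, the likelihood of a joint transcript factors over cells. So the cells remain conditionally independent, each with the posterior determined by its own history.

Let $W_t$ be the sum of their values after $t$ readings, held constant after stopping. Let $\Delta_t=W_t-W_{t-1}$, and let $d_t$ be its conditional mean. By (3), $d_t\ge-\lambda$.

For the cell read at step $t$, the conditional expected increase of $(V+1)^2$ is
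$$2(V+1)d_t+\mathbb E[\Delta_t^2\mid\text{past}]\ \ge\ \mathbb E[\Delta_t^2\mid\text{past}]-4\lambda.$$
Since $0\le(V+1)^2\le4$ and $\beta\le1$, summation gives $\sum_t\mathbb E\Delta_t^2\le4m+4\lambda Q\le5m$.

Thus $M=\sum_t(\Delta_t-d_t)$ has mean zero and variance at most $5m$. Moreover $W_Q\ge\beta m-\lambda Q+M\ge3\beta m/4+M$. Chebyshev's inequality gives the stated probability for $G=\{W_Q\ge\beta m/2\}$.

Condition on a final transcript and coins in $G$. The key is then fixed. Its score is a sum of $m$ independent terms in $[-1,1]$, with mean at least $W_Q$ by (3). Hoeffding's inequality finishes the proof. □

**Lemma 5.2 (Duality).** *Let $a_b=p_b$, and suppose $t=T(2\beta)-1>0$. For every $Q$ there is a finitely supported distribution on triples $(x,s,\nu)$, with $\nu\in\mathcal N_x$, such that the cell with one stream of law $\nu$ is $(\beta,2\beta/t)$-hard.*

*Proof.* Consider a zero-sum game. The minimizer chooses one of the finitely many deterministic converters with at most $Q$ readings. The maximizer chooses a triple and receives
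$$\frac{s(\mathbb P_\nu(Y=1)-p_x)}{2\beta}\quad\text{if }s\ne0,\qquad\qquad\frac{\mathbb E_\nu\tau}{t}\quad\text{if }s=0.$$
Every mixture of converters has bias above $2\beta$ or cost at least $t$. So the game has value at least one. Payoffs are bounded and one strategy set is finite. The minimax theorem therefore gives a finitely supported mixture of triples that guarantees at least $1/2$. Multiplying by $2\beta$ gives (2). □

### 5.2 One hard problem for all classes

Let $a_b=p_b$. A hidden state is a tuple
$$(x,s,j,b)\in\{0,1\}^m\times\{-1,0,1\}^m\times[m]\times\{0,1\},$$
and its label is $b$. Call a key *good* if $\sigma(y)\le2\sqrt m$. There are two kinds of test, all freely available.

- For $i\in[m]$, *source test* $i$ has bit $x_i$.
- For each key $y$ and each $j'\in[m]$, *lock test* $(y,j')$ has bit one exactly when $b=1$, $y$ is good, and $j'=j$.

The index $j$ makes trying a key cost order $m$ readings.

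*Proof of the lower bound in Theorem 3.3.* Under nominal noise, read each source test once and use the answers as a key $y$. Its score has mean zero and variance at most $m/4$. So $y$ is good with probability at least $15/16$. Compute the OR of the $m$ tests $(y,\cdot)$ with error $1/8$. The nominal cost is thus at most $C_1m$ for some $C_1\ge1$. Set $m=\lfloor N/C_1\rfloor$.

Under $\mathcal N$, use one fixed law for lock tests with bit zero and another for those with bit one. Couple the runs for $b=0$ and $b=1$ by sharing the coins and the streams of all unchanged tests. They agree until a *hit*: a reading of $(y,j)$ with $y$ good. A correct policy must therefore hit with probability at least $1/3$ in the run with $b=0$.

Choose $j$ uniformly. That run is independent of $j$, so a correct policy has budget $Q\ge m/3$. Put $T_*=T(N^{-1/2})$. We may now assume that $T_*$ exceeds a large constant. Set
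$$L=40+\sqrt{32\ln T_*},\qquad \beta=L/\sqrt m,\qquad t=T(2\beta)-1.$$
Monotonicity gives $t\le T_*$, and Lemma 4.1 gives $T_*\le C(t+\log L)$. Hence $t\ge cT_*>0$.

Suppose $Q\le tm/8$. Draw the triples $(x_i,s_i,\nu_i)$ independently from Lemma 5.2. When $b=0$, the lock streams are independent of these cells and can be counted among the policy's coins. Lemma 5.1 then applies to each key the policy names. Every good key has score at most $2\sqrt m\le\beta m/4$. Therefore
$$\mathbb P(\text{hit})\le\frac{80}{L^2}+\frac Qm\,e^{-L^2/32}\le\frac1{20}+\frac18<\frac13.$$
This contradiction gives $Q>tm/8=\Omega(NT_*)$. □

**Corollary 5.3 (Constant overhead).** *For a fixed noise class, $\Pi(N)=O(N)$ if and only if there is a converter with zero bias and finite cost.*

*Proof.* By Theorem 3.3, $\Pi(N)=O(N)$ exactly when $T$ is bounded. An exact converter of finite cost bounds $T$.

Conversely, take converters of cost at most $t$ whose biases tend to zero. Each is specified by three probabilities at every finite word: continue, output zero, and output one. Pass to a subsequence converging at every word. For each $\nu$, Fatou's lemma bounds the expected length of the limit by $t$. All these converters take more than $n$ readings with probability at most $t/n$. Their output probabilities therefore converge, and the limit has zero bias. □

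## 6 Drift, settling, and memory

Assume from now on that $\bar\varepsilon\ge\varepsilon+\beta_0$, and take all tolerances in $(0,\beta_0]$. We describe four classes by their error sequences. Each satisfies Definition 3.1.

- **Fixed:** errors are independent with one unknown rate in $[0,\bar\varepsilon]$.
- **Envelope:** errors are independent with $|\varepsilon_j-\varepsilon|\le\eta_j$, for given $\eta_1\ge\eta_2\ge\cdots$.
- **Single change:** errors are independent, with one unknown rate in $[\varepsilon-\eta,\varepsilon+\eta]$ for an unknown number of readings, and rate $\varepsilon$ afterward.
- **Memory:** every error probability, conditional on the preceding errors, lies in $[\varepsilon-\eta,\varepsilon+\eta]$.

**Theorem 6.1.** *Uniformly in $0<\beta\le1/2$ and in the tolerances, these classes respectively have*
$$T(\beta)=\Theta(1),\qquad \Theta(\kappa(\beta)),\qquad \Theta\Big(1+\frac{\log(1/\beta)}{\log(1/\eta)}\Big),\qquad \Theta\big(\log(2+\eta/\beta)\big),$$
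*where $\kappa(\beta)=\min\{k\ge1:\eta_1\cdots\eta_k\le\beta\}$.*

Taking $\beta=N^{-1/2}$ gives the table in Section 1. The proof uses two lemmas.

### 6.1 Hidden prefixes

Let $P^{(k)}$ be the law of independent readings that follow $P_0$ for $k$ steps and $P_1$ afterward. Say that $\mathcal N$ *hides $k$ readings at level $\theta$* if $P_0\in\mathcal N_0$ and there is a finite signed combination
$$P^{(k)}=\sum_i w_i\nu_i,\qquad \nu_i\in\mathcal N_1,\qquad \sum_i|w_i|\le1/\theta.\tag{4}$$
Necessarily $\sum_iw_i=1$ and $\theta\le1$. The law $P^{(k)}$ itself need not belong to the class.

**Lemma 6.2.** *If $\mathcal N$ hides $k\ge1$ readings at level $\theta$ and $\beta\le(1-2\varepsilon)\theta/4$, then $T(\beta)\ge(1-2\varepsilon)k/2$.*

*Proof.* Take a converter of bias at most $\beta$. By (4), its output probability under $P^{(k)}$ is within $\beta/\theta$ of $p_1$. Under $P_0$ it is within $\beta$ of $p_0$. These laws agree on the first $k$ readings. Hence, under $P_0$, the converter continues past $k$ with probability at least $1-2\varepsilon-2\beta/\theta\ge(1-2\varepsilon)/2$. □

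### 6.2 Cancelling drift to high order

**Lemma 6.3.** *For every $k\ge1$ there is a converter with $O(k)$ readings whose bias on every envelope class is at most $C_0^k\,\eta_1\cdots\eta_k$, where $C_0\ge1$ is constant.*

*Proof.* For odd $n$, put $M(z)=\sum_{j>n/2}\binom njz^j(1-z)^{n-j}$. On a small fixed complex disc about $\varepsilon$,
$$|M(z)|\le(4|z||1-z|)^{n/2}\le e^{-cn}.$$
Let $D(z)$ be $(1-\varepsilon-z)^k$ times the Taylor polynomial of degree $k-1$, at $\varepsilon$, of $M(z)/(1-\varepsilon-z)^k$. It has degree below $2k$. By Cauchy's estimates, the sum of its absolute coefficients is at most $C^ke^{-cn}$. Choose $n=O(k)$, with $n\ge2k$, so that this sum is at most $\varepsilon/2$.

Put $F(z)=M(z)-D(z)+D(1-z)$. Then $(z-\varepsilon)^k$ divides $F$, and $F(1-z)=1-F(z)$.

We turn $F$ into a statistic of $n$ readings. Replace $M$ by their majority. In $D(z)$, replace $z^j$ by the average product of $j$ distinct readings. In $D(1-z)$, do the same with complemented readings. This gives a symmetric statistic $g\in[-\varepsilon,1+\varepsilon]$ whose mean on independent Bernoulli$(z)$ readings is $F(z)$. Output one with probability $\varepsilon+(1-2\varepsilon)g$, which lies in $[0,1]$.

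On independent readings with means $z_1,\dots,z_n$, the output probability is a symmetric multilinear polynomial $\Phi$. At $(p_b,\dots,p_b)$ it equals $p_b$. By symmetry, all mixed partials $\partial_S\Phi$ of a given order agree there. Those of orders $1,\dots,k-1$ vanish, because the corresponding derivatives of $F$ do. Also $|\partial_S\Phi|\le2^{|S|}$ on the unit cube. Taylor expansion bounds the bias by
$$\sum_{|S|\ge k}2^{|S|}\prod_{j\in S}\eta_j\le3^n\,\eta_1\cdots\eta_k.\qquad\square$$

### 6.3 Proof of Theorem 6.1

Every tolerance is at most $\min\{1/8,(1-2\varepsilon)/4\}$. Whenever a lower-bound argument below has no admissible $k\ge1$, the trivial bound $T\ge1$ suffices.

*Fixed.* Nacu and Peres [15] prove the following. If $f$ is real analytic on a closed interval $I\subset(0,1)$ and takes values in $(0,1)$, then an $f(p)$-coin can be sampled exactly from a $p$-coin, with expected length bounded on $I$.

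Take majorities of constant size to reduce the error rate to some $r\le\varepsilon/2$. Two such majorities disagree with probability $d=2r(1-r)$, so we can toss a coin of probability $1/4+d/2$. The cited theorem gives a coin of probability
$$\frac{1-2\varepsilon}{\sqrt{1-2d}}=\frac{1-2\varepsilon}{1-2r}.$$
On heads output a fresh majority, and on tails a fair bit. The error rate is exactly $\varepsilon$.

*Envelope.* Write $\kappa=\kappa(\beta)$. If $\eta_\kappa\ge C_0^{-2}$, then $\beta\ge C_0^{-2\kappa}$, and (1) gives $T=O(\kappa)$. Otherwise Lemma 6.3 with $k=2\kappa$ gives bias at most $\beta$.

For the lower bound, Bernoulli$(1-\varepsilon)$ is an affine combination of the two laws Bernoulli$(\varepsilon\pm\eta_j)$, with total absolute weight $(1-2\varepsilon)/\eta_j$. Taking products shows that the class hides $k$ readings at level $\eta_1\cdots\eta_k$. Since $\beta<\eta_1\cdots\eta_{\kappa-1}$, Lemma 6.2 applies with $k=\kappa-2$.

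*Single change.* The constant envelope gives the upper bound. For the lower bound, the law of $k$ independent errors of rate $z$ is a polynomial of degree $k$ in $z$. Extrapolate to $z=1-\varepsilon$ from $k+1$ equally spaced nodes spanning $[\varepsilon-\eta,\varepsilon+\eta]$. The Lagrange weights have absolute sum at most
$$\sum_{i=0}^k\frac{(k/(2\eta))^k}{i!\,(k-i)!}\le(e/\eta)^k\le\eta^{-2k}.$$
So the class hides $k$ readings at level $\eta^{2k}$. Apply Lemma 6.2 with the largest $k$ satisfying $\eta^{2k+1}\ge\beta$.

*Memory.* A raw reading has bias at most $\eta$, so Lemma 4.1 gives the upper bound.

For the lower bound, put $\alpha=\eta\varepsilon^k/2$ and $\nu=(1-\alpha)P_1+\alpha P^{(k)}$. During the first $k$ readings, the posterior odds of the second component are at most $2\alpha\varepsilon^{-k}=\eta$. Afterward the components agree. Thus $\nu\in\mathcal N_1$. Solving for $P^{(k)}$ shows that the class hides $k$ readings at level $\eta\varepsilon^k/4$. Apply Lemma 6.2 with the largest admissible $k$. □

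## 7 A total Boolean function

The problem of Section 5 has exponentially many tests and a promise on their bits. For the drift classes we can remove both features. Computing a total function is the diagnostic problem in which every bit string is a state and the tests are its coordinates.

**Theorem 7.1.** *There are total Boolean functions $f_m$, indexed by powers of two and independent of the noise, with the following properties for large $m$. Put $N=m^{17}$.*

1. *The function $f_m$ has at most $m^{45}$ variables and nominal cost $O(N)$.*
2. *Its cost under every noise class is at least $N/3$.*
3. *Its cost exceeds $kN/24$ under every class that hides $k$ readings at level $m^{-1/4}$, where $1\le k\le\sqrt m$.*

The lock will be a branching program that adds up the score under hidden state names. Each transition is expensive to discover but has a short certificate.

### 7.1 The function

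Put $K=m^8$, $B=K^2$, and $w=27\log_2m$, so that $N=mB$. A *word* is an element of $\{0,1\}^w$. The input has three parts.

**Blocks.** There are $m$ blocks of $B$ bits.

**Boxes.** There is a box $(i,u,t)$ for each $i\in[m]$, word $u$, and bit $t$. A box is a $K\times K$ array. Each entry has a mark bit and a payload word. The box *holds* $v$ if exactly one row has no mark, and the XOR of that row's payloads is $v$.

A key $y$ defines a walk from $u_0=0^w$, in which $u_i$ is the word held by box $(i,u_{i-1},y_i)$.

**Sheets.** There is a sheet of $O(m^{16}\log m)$ bits for each word $z$. It can encode a certificate consisting of:

- for each block, a claim that it is zero ($x_i=0$), or that it has exactly one $1$ at a specified position ($x_i=1$);
- for at most $m^8$ boxes, the held word, the unmarked row, and the position of a mark in every other row.

An all-zero sheet encodes nothing.

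Set $a_0=1/4$ and $a_1=3/4$. A certificate is *coherent for $z$* if its box claims determine the walk of every key, and a key with independent $y_i\sim\text{Bernoulli}(a_{x_i})$ ends at $z$ with probability at least $9/10$.

Define $f_m=1$ exactly when some sheet $z$ contains a certificate that is coherent for $z$ and whose claims are all true. The number of variables is $O(m^{44}\log m)$.

### 7.2 The nominal policy

**Forming a key.** Permute each block at random and run noisy OR with error $1/10$. The acceptance probability is a known number at most $1/10$ on a zero block. It is a known number at least $9/10$ on a block with a single $1$. Randomized postprocessing makes these probabilities exactly $a_0$ and $a_1$. This produces a key in $O(N)$ readings.

**Reading a box.** Bisection finds a mark in a marked row with probability at least $9/10$ in $O(K)$ readings: at level $j\ge1$, use noisy OR with error $2^{-j}/10$.

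Repeat the following step up to $10K$ times, stopping when one row survives. Choose a surviving row uniformly and search it for a mark. Delete the row if a majority of $O(\log m)$ readings confirms the mark.

Suppose the box holds a word. Each step deletes a marked row with probability at least $0.4$, and the unmarked row is deleted only through a wrong majority. Except with probability $O(m^{-2})$, only the unmarked row survives and majorities recover all its payloads. The cost is $O(K^2)$. Following the whole walk therefore costs $O(N)$.

**Verifying.** Read the sheet at the end of the walk by majorities. Check coherence, which needs no readings, and check its box claims by majorities. This costs $O(m^{16}\log^2m)$ and errs with probability $o(1)$. Finally, compare all $N$ block bits with their claimed values, using one noisy OR of the mismatches with error $1/10$. Accept if every check passes.

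If $f_m=1$, the key has the law specified by the witnessing certificate, and the error is at most $1/5+o(1)$. If $f_m=0$, every coherent certificate on its own sheet has a false claim, and the error is at most $1/10+o(1)$. This proves part 1.

### 7.3 The lower bound

**Hard blocks.** Take the combination (4) with $\theta=m^{-1/4}$, and make each block an independent cell as follows.

- With probability $\theta|w_i|/3$, set $x=1$ and $s=-\operatorname{sign}w_i$. Place one $1$ uniformly and give it stream law $\nu_i$.
- With probability $\theta/3$, set $x=0$ and $s=1$.
- Otherwise set $x=s=0$.

Zero bits have law $P_0$. For a procedure on one block, let $F(\nu)$ be its probability of outputting one when a uniform position has law $\nu$ and the rest have law $P_0$. Let $\mathbb E_0\tau$ be its expected length on a zero block. At most $\tau/k$ positions are read more than $k$ times, so
$$|F(P^{(k)})-F(P_0)|\le\frac{\mathbb E_0\tau}{kB}.$$
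By linearity,
$$\mathbb E[s(Y-a_x)]=\frac\theta3\Big(\frac12+F(P_0)-F(P^{(k)})\Big)\ge\frac\theta6-\frac{\theta\,\mathbb E_0\tau}{3kB}.$$
A block is zero with probability at least $1/3$. The cell is therefore $(\beta,\lambda)$-hard with $\beta=\theta/6$ and $\lambda=\theta/(kB)$.

Suppose a correct policy has budget $Q\le kN/24$. Then $\lambda Q\le\beta m/4$, as Lemma 5.1 requires.

**Hard boxes.** Build a layered program. Layer zero has one node, with counter zero and name $0^w$. For $1\le i<m$, layer $i$ has a node for each counter in $\{-i,\dots,i\}$ and each tag in $[m^5]$. These nodes receive independent uniform words as names. There are at most $3m^7$ nodes, so their names are distinct with probability $1-o(1)$. When they are not, define the input arbitrarily.

For a node of layer $i-1$ with name $u$ and counter $\alpha$, fill box $(i,u,t)$ as follows.

- If $i<m$, store the name of the node with counter $\alpha+s_it$ and a freshly drawn uniform tag.
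- If $i=m$, store $z^*$ when $\alpha+s_mt-\sum_js_ja_{x_j}\le2\sqrt m$, and store $0^w$ otherwise. Here $z^*$ is one uniform word.

All other boxes are zero. Every good key, meaning $\sigma(y)\le2\sqrt m$, leads to $z^*$.

To store a word, choose a uniform *special* entry in each row and a uniform critical row, all independently. The special entry of the critical row is unmarked and carries the word. The other special entries are marked and carry zero. Everything else is zero.

With all sheets blank, $f_m=0$. The true description of the blocks and boxes is coherent for $z^*$, since Chebyshev's inequality makes the reference key good with probability at least $61/64$. Writing it on sheet $z^*$ gives $f_m=1$. A correct policy must therefore read sheet $z^*$ on the blank input with probability at least $1/3-o(1)$.

On any such input with $f_m=1$, flipping any of the $N$ block bits changes the value. Each must be read with probability at least $1/3$, under any noise class. This proves part 2.

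For part 3 we show that sheet $z^*$ is read with probability $o(1)$. We may let the policy see box entries and sheet bits exactly, since it can add their noise itself.

**Two auxiliary runs.** In the *filtered run*, initially only the starting node is announced. A box returns zeros unless it belongs to an announced node. Such a box is *opened* when the special entry of its critical row is first read. Opening a box with $i<m$ announces the successor node. Abort at an opening if:

(a) $m^2$ boxes have already been opened;

(b) the successor's tag or name repeats an earlier announcement; or

(c) $i=m$ and the test on the counter succeeds.

Before an abort, the announced nodes form a tree. Each has a unique key prefix, and each new announcement exposes a name and box layouts not previously consulted.

The *reference run* generates these tags, names, and layouts afresh. It stores $0^w$ in every last-layer box and omits rule (c). The two runs can be coupled, on the same blocks, to agree until an abort. The reference run depends on the blocks only through their readings.

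**Aborts are rare.** We use a simple search bound. Suppose a target is uniform among $K$ places and affects a run only once its place is tried. Then
$$\mathbb P(\text{found})\le\frac2K\,\mathbb E[\text{number of distinct places tried}].$$
To see this, fix all other randomness and suppose the run with only misses tries $r$ places. The success probability is $r/K$. The expected number of tries is at least $r-r(r-1)/(2K)\ge r/2$.

In the reference run, apply this bound to the special entry of each row. Apply it again to the critical row of each box, counting a row as tried when its special entry is read. The expected number of openings is at most $4Q/K^2\le m^{3/2}$. So (a) has probability $o(1)$. A union bound gives probability $O(m^4(m^{-5}+2^{-w}))=o(1)$ for (b).

The reference run opens at most $m^2$ last-layer boxes, each determining a key. Abort (c) requires one of these keys to be good. For large $m$ we have $2\sqrt m\le\beta m/4$, and $\beta^2m=\sqrt m/36$. Lemma 5.1 bounds the probability of (c) by
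$$\frac{80}{\beta^2m}+m^2e^{-\beta^2m/32}=o(1).$$

**Removing the filter.** Until an abort, the filter has consulted neither $z^*$ nor the name of any unannounced node. These words remain conditionally uniform. The probability that some reading addresses sheet $z^*$, or a box of an unannounced node, is at most $Q(3m^7+1)2^{-w}=o(1)$.

Outside all these exceptional events, the real run equals the filtered run and never reads sheet $z^*$. This contradiction proves part 3. □

**Corollary 7.2.** *For every envelope class and every single-change class of Section 6, the cost of $f_m$ is $\Theta(N\,T(N^{-1/2}))$. In particular, for fixed $\eta$ it is $\Theta(N\log N)$ when each variable's error rate may change once. It is $\Theta(N)$ when each rate is unknown but fixed.*

*Proof.* Proposition 4.2 and Lemma 4.1 give the upper bounds. For an envelope, use part 3 with $k=\kappa(m^{-1/4})-1$. Since the envelope is nonincreasing, $\kappa(N^{-1/2})\le34\,\kappa(m^{-1/4})$. For a single change, use $k=\lfloor\log m/(8\log(1/\eta))\rfloor$. In both cases $k=O(\log m)$. Part 2 covers $k=0$ and the fixed class. □

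The lower bound holds against any stronger adversary, including one that chooses a rate at each node of the decision tree. So the factor $O(\log N)$ supplied by majority voting is, in the worst case, necessary to pass from the static to the dynamic adversary of [10], even for total functions.

## 8 Conclusions and open boundaries

Under Definition 3.1, the worst-case price of uncertainty about noise is a property of a single test. It is the cost of imitating one nominal reading to accuracy $N^{-1/2}$. The size of a discrepancy does not determine this cost. At the same tolerance, a fixed offset, independent drift, and memory obey three different laws.

Three questions remain. We have not treated nominal experiments with more than two observation laws. We do not know whether total functions attain the formula for every noise class. We also do not know the largest overhead for functions whose nominal cost is linear in their number of variables.

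## A Where the assumptions enter

**Conditioning.** Suppose each test draws one Bernoulli$(\varepsilon)$ error and reuses it forever. The first reading is then an exact converter, yet no budget computes the parity of sufficiently many bits with error $1/3$. Closure under conditioning cannot simply be dropped.

**Error levels.** An irreversible access rule may forbid running a policy twice, so the usual error reduction is unavailable. This is why the price compares nominal error $1/4$ with actual error $1/3$. With unrestricted access, changing these levels within $(0,1/2)$ affects only constants.

**Dependence between tests.** Proposition 4.2 needs only that each converter receives a stream whose conditional law, given the whole past, lies in the class and does not depend on the converter's fresh coins. Dependence between tests that obeys this condition does not raise the order of the worst-case price.

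**Individual problems.** The price is a supremum. Parity of $n$ bits has nominal cost $\Theta(n\log n)$ [10], and majority voting achieves that order under every noise class.

## B Ledger of claims

| Claim | Location | Limitation |
|---|---|---|
| One-test formula | Theorem 3.3 | Binary tests, Definition 3.1, constant factors |
| Constant overhead is equivalent to exact conversion | Corollary 5.3 | Same assumptions, fixed class |
| Settling, drift, and memory rates | Theorem 6.1 | Tolerances at most $\beta_0$; time counts readings of one test |
| Fixed unknown rate | Theorem 6.1 | Direct application of [15] |
| Total functions attain the price | Corollary 7.2 | Proved for envelope and single-change classes |
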